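# Universal Portfolios for the Omega Ratio

Claude

*Autonomous unpublished manuscript*

## Literature Review: Ratio Maximization without Stationarity

This paper determines how well the Omega ratio can be maximized online when the market follows no model. (Suttle et al., 2021) observed that the Omega ratio is the objective of a cost-aware Markov decision process (CAMDP), so it can be learned online in a fixed Markovian market. We ask whether an investor can match the realized Omega ratio of the best constant-rebalanced portfolio on *every* bounded sequence of returns, and how much profit must be given up to do so.

The ratio can be matched if the investor may hold a riskless asset. Suppose there are $K\ge2$ risky assets, and compare against profitable portfolios $u$ whose gains average at least $\gamma$ per period.

1. A single strategy guarantees $1/\Omega_N\le 1/\Omega_N(u)+(1+o(1))/\ln N$ after $N$ periods. The order $1/\ln N$ is optimal already for two assets, and 1 is the best constant valid for all $K$ and $\gamma$ (Theorems 1 and 2). The guarantee extends to CAMDPs with arbitrarily varying rewards and costs in which the agent can scale its stake (Corollary 1).
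2. If the horizon is unknown, the largest share of the benchmark's profit compatible with regret $\varepsilon$ is $\gamma^{(1+o(1))/\varepsilon}$, as $\varepsilon\to0$ and then $\gamma\to0$ (Theorem 3).
3. If the horizon is known and $\gamma\le1/(2K+2)$, this share is $\Theta(\varepsilon^K)$ (Theorem 4). Knowing the horizon thus turns an exponential price into a polynomial one, whose exponent is the number of assets.

Our lower bounds concern deterministic strategies. We do not determine the exact constants for each fixed pair $(K,\gamma)$.

The Omega ratio was introduced in (Keating and Shadwick, 2002). Its optimization in a fixed MDP is treated by reinforcement learning in (Suttle et al., 2021) and by dynamic programming in (Xia, 2026). For arbitrary markets, (Cover, 1991) matches the growth rate of the best constant-rebalanced portfolio, which is an additive objective. For non-additive objectives, the closest results are negative. (Mannor and Shimkin, 2008) show that no-regret strategies for reward per unit time do not exist in general in repeated games with variable stage duration, and they attain weaker benchmarks. (Even-Dar et al., 2006) prove an impossibility result for the Sharpe ratio, and (Kotłowski et al., 2024) prove one for non-decomposable classification metrics. Our investor escapes such obstructions by scaling reward and cost down together.

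Several ingredients have precedents:

- The auxiliary linear objective goes back to (Dinkelbach, 1967). Pairing a fast auxiliary learner with a slow ratio estimate follows the CARVI Q-learning algorithm of (Suttle et al., 2021).
- The effect of dynamic leverage on measured performance is studied in (Goetzmann et al., 2007).
- Geometrically weighted thresholds, and adversaries offering ever better opportunities, are familiar from one-way trading (El-Yaniv et al., 2001) and adversarial knapsack problems (Immorlica et al., 2019).
- Lemma 4 is an $\ell_1$ analogue of the elliptical potential argument. Related bounds up to constant factors appear in (Woodruff and Yasuda, 2023). We need the exact constant, because it becomes the exponent in Theorem 4.

## Maximizing the Omega Ratio in an Arbitrary Market

There are $K$ risky assets and a riskless asset whose return equals the Omega threshold $\tau$. In period $n$ the investor chooses weights

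$$\omega_n\in\mathcal W=\{\omega\in\mathbb R^K:\ \omega\ge0,\ |\omega|_1\le1\}$$

and holds the remainder in the riskless asset. The vector $x_n\in[-1,1]^K$ of returns in excess of $\tau$ is then revealed. A *strategy* is a deterministic rule for choosing $\omega_n$ from $x_1,\dots,x_{n-1}$.

Let $y_n=\langle\omega_n,x_n\rangle$. As in the CAMDP formulation, the reward is $y_n^+=\max(0,y_n)$ and the cost is $y_n^-=\max(0,-y_n)$. Define

$$R_N=\sum_{n\le N}y_n^+,\qquad C_N=\sum_{n\le N}y_n^-,\qquad P_N=R_N-C_N,\qquad z_N=\frac{C_N}{R_N}=\frac1{\Omega_N},$$

with $z_N=\infty$ if $R_N=0$. We call $P_N$ the profit. We write $R_N(u)$, $z_N(u)$, and so on, for the constant portfolio $u\in\mathcal W$.

Fix $\gamma\in(0,1)$, and call $u$ *eligible* at time $N$ if $R_N(u)\ge\gamma N$. This excludes portfolios whose ratio rests on a few lucky periods. It plays the role of the positive lower bound on average cost in a CAMDP, since a profitable portfolio with average cost at least $\gamma$ is eligible.

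**Definition 1.** *A strategy has regret $\varepsilon$ and share $v$ at time $N$ if, for all $x_1,\dots,x_N$ and every eligible $u$ with $z_N(u)<1-\varepsilon$,*

$$z_N\le z_N(u)+\varepsilon\qquad\text{and}\qquad P_N\ge v\,P_N(u).$$

*If no share is mentioned, then $v=0$.*

Let $v_{\rm any}(\varepsilon)$ be the supremum of those $v$ for which one strategy has regret $\varepsilon$ and share $v$ at all sufficiently large $N$. Define $v_{\rm fix}(\varepsilon)$ in the same way, but allow the strategy to depend on $N$.

The riskless asset is needed, as the following example in the spirit of (Mannor and Shimkin, 2008) shows. Take $K=2$, $\gamma<1/8$, and a fully invested strategy. Draw $m$ returns independently and uniformly from $\{(1,\frac14),(-\frac14,0)\}$, and let $p$ be the strategy's average weight on asset 1. By Chebyshev's inequality, on some path each outcome occurs $m/2+o(m)$ times, $R_m=(1+3p)m/8+o(m)$, and $C_m=pm/8+o(m)$. Asset 2 is eligible and has no losses, so vanishing regret forces $p\to0$. After $\lfloor m/8\rfloor$ further periods with return $(-1,-1)$, the strategy has $z\to1$, while asset 1 has $z\to\frac12$.

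Our first algorithm works in a more general setting. In each period the learner and each benchmark $\pi$ receive a reward and a cost in $[0,1]$. The learner may multiply its own reward and cost by a *stake* in $[0,1]$ chosen in advance. Time is divided into consecutive blocks, and block $k$ has length $k$.

**Assumption 1.** *There are a constant $A$ and an auxiliary learner which, when run on block $k$ with parameter $\lambda_k\in[-1,1]$, obtains unit-stake totals $\hat r_k,\hat c_k$ satisfying*

$$\lambda_k\hat r_k-\hat c_k\ \ge\ g_k-Ak^{2/3},\qquad g_k:=\max\Big\{0,\ \sup_\pi\big(\lambda_k\hat r_k^\pi-\hat c_k^\pi\big)\Big\},$$

*where $\hat r_k^\pi,\hat c_k^\pi$ are the totals of $\pi$ on that block.*

For portfolios, $\lambda y^+-y^-=\min(\lambda y,y)$ is concave and 1-Lipschitz when $|\lambda|\le1$, and $0\in\mathcal W$. Online gradient ascent (Lemma A.1.1) therefore satisfies Assumption 1 with $A=3\sqrt K$.

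Set

$$\beta_k=\frac{(\ln k)^3}{k^2},\qquad \eta_k=\frac1{2\ln k-\sqrt{\ln k}}\qquad(k\ge5),$$

and use $\beta_5,\eta_5$ for $k<5$. Both sequences are nonincreasing, and $\eta_k<1$.

**Algorithm 1 (unknown horizon).** Start from $\tilde R_0=\tilde C_0=1$, and write $\zeta_k=\tilde C_k/\tilde R_k$. On block $k$, run the auxiliary learner with parameter and stake

$$\lambda_k=\min\{1,\zeta_{k-1}\}-\eta_k,\qquad w_k=\min\{1,\beta_k\tilde R_{k-1}\}.$$

Then set $\tilde R_k=\tilde R_{k-1}+w_k\hat r_k$ and $\tilde C_k=\tilde C_{k-1}+w_k\hat c_k$.

In CARVI Q-learning the slow variable is only an estimate. Here, staking in proportion to accumulated reward makes the *realized* ratio follow the slow recursion, with stepsize $\beta_k$. The margin $\eta_k$ keeps the required stake affordable.

**Algorithm 2 (known horizon $N$, target $\varepsilon\in(0,1)$).** Let $\delta=\gamma\varepsilon/8$ and $V_0=(\delta/2)^KN/K$. Maintain

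$$F_n(u)=\delta N|u|_1+\sum_{t\le n}|\langle u,x_t\rangle|,\qquad V_n=V_0+R_n+C_n,\qquad s_n=\frac{P_n}{V_n}.$$

Divide time into blocks of length $\lceil\sqrt N\rceil$, the last possibly shorter. On the block that begins after period $n$, run online gradient ascent afresh on the set

$$\mathcal W_n=\{\omega\ge0:\ F_n(\omega)\le V_n\}$$

with payoffs $\omega\mapsto\langle\omega,x_t\rangle-s_n^+|\langle\omega,x_t\rangle|$. Lemma 5 shows that $\mathcal W_n\subseteq\mathcal W$ when $N$ is large.

## Proofs of Theoretical Results

We begin with Algorithm 1. Write $\bar\beta_k=w_k/\tilde R_{k-1}\le\beta_k$, $a_k=\bar\beta_k\hat r_k$, and $e_k=A\beta_kk^{2/3}$. Then

$$\tilde R_k=(1+a_k)\tilde R_{k-1},\qquad a_k=O(k^{-3/4}),\qquad e_k=O(k^{-5/4}).$$

Through Theorem 1, implied constants depend only on $A$ and $\gamma$.

**Lemma 1.** *For every $k$,*

$$\zeta_{k-1}-\zeta_k\ \ge\ \frac{a_k\big(\eta_k+(\zeta_{k-1}-1)^+\big)+\bar\beta_kg_k}{1+a_k}-e_k.\tag{1}$$

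*In particular, $\zeta_k=O(1)$, and $\zeta_k\le\zeta_j+O(j^{-1/4})$ whenever $1\le j\le k$.*

*Proof.* We have $\zeta_k=(\zeta_{k-1}+\bar\beta_k\hat c_k)/(1+a_k)$, so

$$(1+a_k)(\zeta_{k-1}-\zeta_k)=a_k(\zeta_{k-1}-\lambda_k)+\bar\beta_k(\lambda_k\hat r_k-\hat c_k).$$

Since $\zeta_{k-1}-\lambda_k=\eta_k+(\zeta_{k-1}-1)^+$, Assumption 1 gives (1). Thus $\zeta_k\le\zeta_{k-1}+e_k$, and summing gives the remaining claims. □

**Lemma 2.** *There is $k_0$, depending only on $A$, such that $\bar\beta_k=\beta_k$ for all $k\ge k_0$.*

*Proof.* Fix a large $k$ and consider the concave function

$$\Psi(\zeta)=\int_0^\zeta\frac{dt}{\eta_k+(t-1)^+}.$$

For $j\le k$ we have $\eta_j\ge\eta_k$, so concavity and (1) give

$$\Psi(\zeta_{j-1})-\Psi(\zeta_j)\ge\Psi'(\zeta_{j-1})(\zeta_{j-1}-\zeta_j)\ge\frac{a_j}{1+a_j}-\frac{e_j}{\eta_k}\ge\ln(1+a_j)-a_j^2-\frac{e_j}{\eta_k}.$$

Sum over $j_0<j\le k$, where $j_0=\lceil(\ln k)^4\rceil$. The sums of $a_j^2$ and of $e_j/\eta_k$ are both $O(1)$. Moreover, $\tilde R_{j_0}\le1+j_0^2$ and $\Psi(\zeta_k)\ge0$. Since $\zeta_{j_0}=O(1)$, we also have $\Psi(\zeta_{j_0})\le1/\eta_k+O(\ln\ln k)$. Therefore

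$$\ln\tilde R_k\le2\ln k-\sqrt{\ln k}+O(\ln\ln k).$$

It follows that $\beta_k\tilde R_{k-1}\le\beta_k\tilde R_k\le1$ for large $k$. □

**Theorem 1.** *Under Assumption 1, Algorithm 1 has regret*

$$\varepsilon_N=\frac1{\ln N}+O\big((\ln N)^{-3/2}\big)$$

*at all sufficiently large $N$. In particular, this holds for the portfolio problem with any $K$ and $\gamma$, and the algorithm does not use $\gamma$.*

*Proof.* Suppose that exactly $k$ blocks are complete at time $N$, so that $N=k^2/2+O(k)$. Let $j_1=\lceil k/(\ln k)^2\rceil$. For large $N$ and $j_1<j\le k$, we have $a_j\le1$ and, by Lemma 2, $\bar\beta_j\ge\beta_k$. Then (1) gives $\zeta_{j-1}-\zeta_j\ge\beta_kg_j/2-e_j$. Since the $\zeta_j$ are positive and bounded,

$$\sum_{j_1<j\le k}g_j=O(1/\beta_k)=O\big(N/(\ln N)^3\big).$$

Let $\lambda_i$ be the smallest parameter used on these blocks, and let $\pi$ be eligible. The blocks omit only $O(N/(\ln N)^4)$ of the first $N$ periods, so

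$$\sum_{j_1<j\le k}g_j\ge\lambda_iR_N(\pi)-C_N(\pi)-O\big(N/(\ln N)^4\big).$$

Dividing by $R_N(\pi)\ge\gamma N$ gives $\lambda_i\le z_N(\pi)+O((\ln N)^{-3})$. Also, $\eta_i\le\eta_{j_1}=1/\ln N+O((\ln N)^{-3/2})$.

By Lemma 1, and allowing for the unfinished block,

$$\frac{1+C_N}{1+R_N}\le\zeta_k+k\beta_{k+1}\le\zeta_{i-1}+O(j_1^{-1/4}).$$

Since $\min\{1,\zeta_{i-1}\}=\lambda_i+\eta_i$, we obtain

$$\min\Big\{1,\frac{1+C_N}{1+R_N}\Big\}\le z_N(\pi)+\varepsilon_N$$

with $\varepsilon_N$ as stated. If the right side is below 1, then $C_N<R_N$, and so $z_N\le(1+C_N)/(1+R_N)\le z_N(\pi)+\varepsilon_N$. □

**Corollary 1.** *Consider a finite CAMDP whose known transition kernel satisfies Assumption A.2.1. Let $r_n,c_n:\mathcal S\times\mathcal A\to[0,1]$ be arbitrary sequences, fixed in advance and revealed after each period. Suppose the agent may choose stakes, which do not affect transitions. Evaluate each stationary policy by averaging $r_n$ and $c_n$ under its stationary state-action distribution. Then the conclusion of Theorem 1 holds a.s., with path-dependent constants.*

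*Proof.* On block $k$, run the algorithm of Lemma A.2.1 with rewards $(2+\lambda_kr_n-c_n)/3$. Conditionally on the past, its policies on this block are nonrandom. The states therefore form a Markov chain with uniformly contracting kernels, and the Doob martingale of the block's total reward has increments bounded independently of $k$. By Azuma's inequality and Borel–Cantelli, the realized regret on block $k$ is a.s. $O(k^{2/3})$.

To compete with the value 0 as well, multiply each period's reward and cost by $\theta_n\in[0,1]$. Choose $\theta_n$ by online gradient ascent with payoffs $\theta\,(\lambda_kr_n-c_n)(s_n,a_n)$. This loses $O(\sqrt k)$ against the better of $\theta=0$ and $\theta=1$. Assumption 1 thus holds with an a.s. finite $A$. Algorithm 1 does not use $A$, and its analysis is pathwise. □

All our lower bounds are assembled from the following construction. Its error is small in absolute terms, which matters because a strategy may use very small stakes.

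**Lemma 3.** *Fix a strategy, a history, an asset, and $q\in[0,1]$. If $m$ exceeds an absolute constant, there is a continuation of $m$ periods, in which this asset returns $\pm1$ and all others return $0$, such that:*

*(i) the number of $+1$ returns is within $m^{2/3}$ of $m/(1+q)$;*

*(ii) the strategy's total reward $r$ and cost $c$ over these periods satisfy $c-qr\ge-1/m$.*

*Proof.* Draw independent signs, each equal to $+1$ with probability $1/(1+q)$. Then $X=c-qr$ has mean zero and is at most $m$. If $p=\Pr(X\ge-1/m)$, then $0\le pm-(1-p)/m$, so $p\ge1/(1+m^2)$. By Hoeffding's inequality, (i) fails with probability at most $2\exp(-2m^{1/3})$, which is smaller than $p$ for large $m$. □

Call such a continuation a *$(q,m)$-phase*. By (i), the asset's own value of $c-qr$ over the phase is at most $2m^{2/3}$ in absolute value. Suppose that consecutive $(q_j,m_j)$-phases end at times $N_j$, and put $D_j=C_{N_j}-q_jR_{N_j}$. Then (ii) gives

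$$D_j\ge D_{j-1}+(q_{j-1}-q_j)R_{N_{j-1}}-1/m_j.\tag{2}$$

**Theorem 2.** *Suppose a strategy has regret $\kappa/\ln N$ at all sufficiently large $N$, where $\kappa>0$. Then, for all $h>0$ and $b>1$ with $\gamma<(b-1)/(2b)$,*

$$\kappa\ge\frac1h\left[\ln\Big(1+\frac h{1+h\nu}\Big)-\ln b\right],\qquad\nu=2K\sum_{i\ge1}i\,b^{-Ki}.\tag{3}$$

*In particular, $\kappa>1/100$ whenever $K\ge2$ and $\gamma\le2/5$. Any given $\kappa<1$ is impossible once $K$ is large enough and $\gamma$ is small enough.*

*Proof.* The strategy must invest after some history, since otherwise $z_N=\infty$ in every market. Take a shortest such history and follow it by the return $(-1,\dots,-1)$. The strategy now has reward $0$ and cost $d>0$.

Fix $\theta\in(0,1)$ and let $m\to\infty$. Put

$$\varepsilon=\kappa/\ln m,\quad\Delta=h\varepsilon,\quad J=\lfloor\theta/\Delta\rfloor,\quad q_j=\theta-j\Delta,\quad m_j=\lceil mb^j\rceil.$$

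For $j=0,\dots,J$, play a $(q_j,m_j)$-phase, cycling through the $K$ assets. The estimates below are uniform in $j$.

Let $u_j$ be the asset used in phase $j$. It gains at least $m_j/2$ in that phase, and $N_j\le(1+o(1))m_jb/(b-1)$, so it is eligible at time $N_j$. For $i\ge0$, phase $j-Ki$ contributes at most $Ki\Delta m_{j-Ki}+2m_{j-Ki}^{2/3}$ to $C_{N_j}(u_j)-q_jR_{N_j}(u_j)$. The initial history contributes $O(1)$. Hence

$$z_{N_j}(u_j)\le q_j+\nu\Delta+o(\varepsilon)<1-\varepsilon.$$

Since $N_j\ge m$, the regret bound gives $D_j\le(1+h\nu+o(1))\,\varepsilon R_{N_j}$. Substituting into (2),

$$D_j\ge\Gamma D_{j-1}-\frac1m,\qquad\Gamma=1+\frac h{1+h\nu+o(1)}.$$

As $D_0\ge d-1/m$, it follows that $D_J\ge\Gamma^Jd/2$ for large $m$. On the other hand, $D_J\le N_J=O(mb^J)$. Therefore $J\ln(\Gamma/b)\le\ln m+O(1)$, where $J=\theta\ln m/(h\kappa)+O(1)$. Letting $m\to\infty$ and then $\theta\to1$ proves (3).

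For the first special case, take $b=10$ and $h=30$. Then $\nu\le0.041$, and the right side of (3) exceeds $0.012$. For the second, the right side tends to $1$ as $K\to\infty$, then $b\to1$, then $h\to0$. □

Theorem 2 uses a market that keeps improving. The bound on the share uses one that keeps deteriorating.

**Theorem 3.** *Let $K\ge2$, $\gamma<1/8$, and $\Lambda=\ln(1/\gamma)$. Then*

$$\Lambda-1-\ln(4\Lambda+8)\ \le\ \liminf_{\varepsilon\to0}\ \varepsilon\ln\frac1{v_{\rm any}(\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\ \varepsilon\ln\frac1{v_{\rm any}(\varepsilon)}\ \le\ \Lambda.$$

*Proof.* We first construct a strategy. Fix $\theta\in(0,\gamma)$ and let $L=\lceil1/\varepsilon\rceil$. For $i=0,\dots,L$, put $\lambda_i=1-i\varepsilon$ and $p_i=(1-\theta)\theta^{L-i}$. Let $\omega_n^i$ be the weights chosen by online gradient ascent on $\mathcal W$ for the payoff $\lambda_iy^+-y^-$, and let $R^i,C^i$ be its totals at time $N$. Play $\omega_n=\sum_ip_i\omega^i_n\in\mathcal W$.

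Let $u$ be eligible, with $z=z_N(u)<1-\varepsilon$, and put $\lambda=z+\varepsilon$. Comparison with $u$ and with $0$ gives

$$\lambda_iR^i-C^i\ge(\lambda_i-z)^+\gamma N-O(\sqrt N).$$

The function $\lambda y^+-y^-$ is concave and positively homogeneous, and $0\le R^i\le N$. Hence

$$\lambda R_N-C_N\ge\sum_ip_i(\lambda R^i-C^i)\ge N\sum_ip_i\big[\gamma(\lambda_i-z)^+-(\lambda_i-\lambda)^+\big]-O(\sqrt N).$$

For $i<L$ we have $p_i(\lambda_i-\lambda)^+=\theta p_{i+1}(\lambda_{i+1}-z)^+$, while $(\lambda_L-\lambda)^+=0$. The last sum is therefore at least

$$(\gamma-\theta)\sum_ip_i(\lambda_i-z)^+\ge(\gamma-\theta)p_0\varepsilon.$$

So $\lambda R_N-C_N\ge vN$ for large $N$, where $v=(\gamma-\theta)p_0\varepsilon/2$. This gives $z_N\le\lambda$ and $P_N\ge vN\ge vP_N(u)$. Since $\varepsilon\ln(1/v)\to\ln(1/\theta)$, letting $\theta\to\gamma$ proves the last inequality of the theorem.

For the converse, suppose a strategy has regret $\varepsilon$ and share $v$ at all large times, with $\varepsilon$ small. Put

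$$b=\frac1{4\gamma}>2,\quad\Delta=\Big(1+\frac1\Lambda\Big)\varepsilon,\quad J=\Big\lfloor\frac{1-2\varepsilon}\Delta\Big\rfloor,\quad q_j=j\Delta,\quad m_j=\lceil mb^j\rceil.$$

Play $(q_j,m_j)$-phases for $j=0,\dots,J$, alternating between two assets, and let $m\to\infty$.

For $j\ge1$, the asset used in phase $j-1$ is still eligible at time $N_j$, because $(b-1)/(2b^2)>\gamma$. Its value of $z$ is at most $q_{j-1}+o(1)<1-\varepsilon$. With $E_j=-D_j$, the regret bound gives

$$E_j\ge\big(\varepsilon/\Lambda-o(1)\big)R_{N_j}\qquad(j\ge1).\tag{4}$$

Combining (2) and (4), we get $E_j\le(\Lambda+2+o(1))E_{j-1}+1$ for $j\ge2$. Since $E_1+1\le N_1+1\le2bm$, it follows that

$$E_J\le2bm\,(\Lambda+2+o(1))^{J-1}.$$

The asset used in phase $J-1$ has profit at least $\varepsilon\gamma N_J$. The share guarantee therefore gives $R_{N_J}\ge P_{N_J}\ge v\varepsilon\gamma mb^J$. Applying (4) once more,

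$$v\le\frac{2\Lambda}{\gamma\varepsilon^2}\Big(\frac{\Lambda+2}b\Big)^{J-1}.$$

As $\varepsilon\to0$ we have $\varepsilon J\to\Lambda/(\Lambda+1)$. The lower limit is thus at least

$$\frac\Lambda{\Lambda+1}\big(\Lambda-\ln(4\Lambda+8)\big)\ge\Lambda-1-\ln(4\Lambda+8).\qquad\square$$

We turn to Algorithm 2. For a norm $F$ on $\mathbb R^K$, let $\operatorname{vol}(F)$ be the volume of its unit ball, and let $F^*(x)=\max\{|\langle u,x\rangle|:F(u)\le1\}$.

**Lemma 4.** *If $F'(u)=F(u)+|\langle u,x\rangle|$, then $\operatorname{vol}(F')\le\operatorname{vol}(F)/(1+F^*(x))$.*

*Proof.* Assume $x\neq0$ and put $h=F^*(x)$. Let $U$ have density proportional to $e^{-F}$. Since $\int e^{-F}=K!\operatorname{vol}(F)$ for every norm,

$$\operatorname{vol}(F')/\operatorname{vol}(F)=\mathbb E\,e^{-|\langle U,x\rangle|}.$$

Choose $u_0$ with $\langle u_0,x\rangle=1$ and $F(u_0)=1/h$. The density of $\langle U,x\rangle$ is

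$$f(t)\propto\int_{x^\perp}e^{-F(w+tu_0)}\,dw.$$

This function is even, and the triangle inequality gives $f(t+s)\ge e^{-s/h}f(t)$ for $s\ge0$. So $|\langle U,x\rangle|$ has a nondecreasing likelihood ratio with respect to an exponential variable $Y$ of mean $h$, and is stochastically larger than $Y$. The expectation above is therefore at most $\mathbb E\,e^{-Y}=1/(1+h)$. □

In the next two lemmas $K,\gamma,\varepsilon$ are fixed, $N\to\infty$, and all estimates are uniform over markets and portfolios.

**Lemma 5.** *For large $N$, Algorithm 2 satisfies $\mathcal W_n\subseteq\mathcal W$ for every $n$.*

*Proof.* Let $h_t=F_{t-1}^*(x_t)\le1/(\delta N)$ and $B_n=\operatorname{vol}(F_0)/\operatorname{vol}(F_n)$. Since $F_n(u)\le2N|u|_1$, Lemma 4 gives

$$\sum_{t\le n}\ln(1+h_t)\le\ln B_n\le K\ln(2/\delta).$$

Within a block the norm grows by a factor of at most $1+O(N^{-1/2})$, and $V_t$ is nondecreasing. Hence $|y_t|\le h_tF_{t-1}(\omega_t)\le(1+o(1))h_tV_{t-1}$. It follows that

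$$\ln\frac{V_n}{V_0}\le\sum_{t\le n}\frac{|y_t|}{V_{t-1}}\le(1+o(1))\sum_{t\le n}\ln(1+h_t)\le\ln B_n+o(1),$$

so $V_n\le2V_0B_n$ for large $N$.

Now let $F_n(u)\le1$, and choose a coordinate $j$ with $|u_j|\ge|u|_1/K$. The unit ball of $F_n$ contains the cross-polytope with vertices $\pm u$ and $\pm\mathbf e_i/(2N)$ for $i\ne j$, where $\mathbf e_i$ are the coordinate vectors. Thus

$$\operatorname{vol}(F_n)\ge\frac{2^K}{K!}\cdot\frac{|u|_1}{K(2N)^{K-1}},\qquad\operatorname{vol}(F_0)=\frac{2^K}{K!}\cdot\frac1{(\delta N)^K}.$$

Consequently $V_n|u|_1\le2V_0B_n|u|_1\le V_0K(2/\delta)^K/N=1$. Taking $u=\omega/V_n$ for $\omega\in\mathcal W_n$ proves the claim. □

**Lemma 6.** *For every nonzero $u\in\mathcal W$, Algorithm 2 satisfies $s_N\ge P_N(u)/F_N(u)-O(N^{-1/4})$.*

*Proof.* Write $s_n(u)=P_n(u)/F_n(u)$, and note that $|s_n|\le1$ and $|s_n(u)|\le1$. Consider a block from time $n$ to time $n'$. Let $p$ and $\mu$ be the sums of $y_t$ and $|y_t|$ over the block, and define $p(u),\mu(u)$ likewise.

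Every $\omega\in\mathcal W_n$ has $|\omega|_1\le V_n/(\delta N)$. Hence $\mu/V_n=O(N^{-1/2})$, and similarly $\mu(u)/F_n(u)=O(N^{-1/2})$. Therefore

$$s_{n'}-s_n=\frac{p-s_n\mu}{V_n}+O(N^{-1}),\qquad s_{n'}(u)-s_n(u)=\frac{p(u)-s_n(u)\mu(u)}{F_n(u)}+O(N^{-1}).\tag{5}$$

The set $\mathcal W_n$ has diameter $O(V_n/N)$ and contains both $0$ and $V_nu/F_n(u)$. Since $p-s_n\mu\ge p-s_n^+\mu$, Lemma A.1.1 gives

$$s_{n'}-s_n\ge\max\Big\{0,\ \frac{p(u)-s_n^+\mu(u)}{F_n(u)}\Big\}-O(N^{-3/4}).\tag{6}$$

There are $O(\sqrt N)$ blocks and $s_0=0$, so $s_n\ge-O(N^{-1/4})$ at every block boundary.

Take the last boundary at which $s_n(u)\le s_n^+$. One exists, since $n=0$ qualifies. At that boundary the gap $s_n(u)-s_n$ is at most $O(N^{-1/4})$. By (5), the next block, if there is one, changes the gap by $O(N^{-1/2})$. Every later block starts with $s_n(u)>s_n^+$, so by (5) and (6) it increases the gap by at most $O(N^{-3/4})$. Summing over blocks completes the proof. □

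**Theorem 4.** *Let $K\ge2$, $\gamma\le1/(2K+2)$, and $0<\varepsilon\le1/25$. Then*

$$\frac1{2K}\Big(\frac{\gamma\varepsilon}{16}\Big)^K\ \le\ v_{\rm fix}(\varepsilon)\ \le\ 64(K+1)(28K\varepsilon)^K.$$

*Proof.* For the left inequality, run Algorithm 2, which is feasible by Lemma 5. Let $u$ be eligible with $z_N(u)<1-\varepsilon$, and put

$$\sigma=\frac{P_N(u)}{R_N(u)+C_N(u)}=\frac{1-z_N(u)}{1+z_N(u)}>\frac\varepsilon2.$$

Eligibility gives $P_N(u)/F_N(u)\ge\sigma-\delta/\gamma=\sigma-\varepsilon/8$. By Lemma 6, for large $N$,

$$s_N\ge\sigma-\varepsilon/4\ge\sigma/2>0,$$

and so $P_N/(R_N+C_N)\ge s_N$. The map $s\mapsto(1-s)/(1+s)$ is decreasing and 2-Lipschitz on $[0,1]$, so $z_N\le z_N(u)+\varepsilon/2$. Also,

$$P_N=s_NV_N\ge\frac{\sigma V_0}2\ge\frac{V_0}{2N}P_N(u),$$

and $V_0/(2N)$ is the claimed share.

For the right inequality, suppose that for each large $N$ some strategy has regret $\varepsilon$ and share $v>0$ at time $N$. The market can fill all remaining periods with zero returns. The guarantee therefore applies at any earlier time to any asset that has already gained $\gamma N$.

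Let $m=\lfloor N/(K+1)\rfloor$ and $m_0=\lceil25\varepsilon m\rceil\le m$. An asset gains at least $(4/7-o(1))m\ge\gamma N$ in any $(q,m)$-phase with $q\le3/4$. Begin with a $(\frac12,m_0)$-phase in asset 1. We claim that this short phase already forces

$$R_{m_0}>vm/64.\tag{7}$$

Suppose not, and continue with a $(\frac34,m)$-phase in asset 2. This asset has profit $(1/7+o(1))m$, so the strategy's total reward $R$ is now at least $vm/8$. Its total cost satisfies $C-\frac34R\ge-\frac34R_{m_0}-1/m$, and $R_{m_0}\le R/8$. Hence $q:=\min\{C/R,\frac34\}\ge\frac58$ for large $N$.

Now play a $(q,m)$-phase in asset 1, followed by zeros. By Lemma 3(ii), the strategy ends with $z_N\ge q-o(1)$. Asset 1, denoted $u$, satisfies $R_N(u)\le2m$ and

$$qR_N(u)-C_N(u)=\big(q-\tfrac12\big)\tfrac23m_0+o(N)\ge\frac{m_0}{12}-o(N).$$

Thus $z_N(u)\le q-\frac{25}{24}\varepsilon+o(1)$. This contradicts the regret bound and proves (7).

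Return to time $m_0$. Put $\Delta=1/(2K)$ and $q_j=\frac12-j\Delta$, and regard the short phase as phase 0. For $j=1,\dots,K$, play a $(q_j,m)$-phase in asset $j$. At time $N_j$, asset $j$ has $z\le q_j+o(1)$ if $j\ge2$, and $z\le q_1+50\Delta\varepsilon+o(1)$ if $j=1$. In both cases $z\le\frac12+o(1)$ as well, so the regret bound applies. Since $\Delta\le1/4$, it gives $D_j\le14\varepsilon R_{N_j}$.

On the other hand, $D_0\ge-1$, and (2) then gives $D_j\ge\Delta R_{N_{j-1}}-(K+1)$. Iterating these two inequalities from (7),

$$N\ge R_{N_K}\ge\Big(\frac1{28K\varepsilon}\Big)^K\frac{vm}{64}-O(1).$$

Dividing by $N$ and letting $N\to\infty$ completes the proof. □

For $K$ and $\gamma$ as in Theorem 4, it follows that no strategy with vanishing regret can guarantee a fixed positive share of the benchmark's profit, even if it knows the horizon.

## A. Appendix

We state here the two results from online learning on which the proofs rely.

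### A.1. Online Gradient Ascent

The following result is due to (Zinkevich, 2003), in the form given in Theorem 3.1 of (Hazan, 2016).

**Lemma A.1.1.** *Let $\mathcal X$ be a compact convex set of Euclidean diameter at most $D$. Let $f_1,f_2,\dots$ be concave functions with supergradients of norm at most $G$. Projected online gradient ascent with stepsizes $D/(G\sqrt t)$ produces points $\omega_t\in\mathcal X$ such that, for every $n$,*

$$\max_{u\in\mathcal X}\sum_{t\le n}f_t(u)-\sum_{t\le n}f_t(\omega_t)\le\tfrac32DG\sqrt n.$$

### A.2. Online Markov Decision Processes

Consider a finite MDP with known transitions. Its reward functions take values in $[0,1]$, are fixed in advance, and are revealed in full after each period.

**Assumption A.2.1.** *There is $\alpha<1$ such that $|dP^\pi-d'P^\pi|_1\le\alpha|d-d'|_1$ for all state distributions $d,d'$ and every stationary policy $\pi$, where $P^\pi$ is the transition matrix of $\pi$.*

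The next result is from (Even-Dar et al., 2009).

**Lemma A.2.1.** *Under Assumption A.2.1, there is an algorithm whose policy in each period depends only on past reward functions, with the following property. From any initial state, its expected total reward over $k$ periods is at least that of any stationary policy, evaluated under that policy's stationary distribution, minus $O(\sqrt k)$. The constant depends only on $\alpha$ and $|\mathcal A|$.*

## References

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, 1(1):1–29.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13(7):492–498.

El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139.

Even-Dar, E., Kakade, S. M., and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736.

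Even-Dar, E., Kearns, M., and Wortman, J. (2006). Risk-sensitive online learning. In *Algorithmic Learning Theory*.

Goetzmann, W., Ingersoll, J., Spiegel, M., and Welch, I. (2007). Portfolio performance manipulation and manipulation-proof performance measures. *Review of Financial Studies*, 20(5):1503–1546.

Hazan, E. (2016). Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2(3–4):157–325.

Immorlica, N., Sankararaman, K. A., Schapire, R., and Slivkins, A. (2019). Adversarial bandits with knapsacks. In *IEEE Symposium on Foundations of Computer Science*.

Keating, C. and Shadwick, W. F. (2002). A universal performance measure. *Journal of Performance Measurement*, 6(3):59–84.

Kotłowski, W., Wydmuch, M., Schultheis, E., Babbar, R., and Dembczyński, K. (2024). A general online algorithm for optimizing complex performance metrics. In *International Conference on Machine Learning*.

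Mannor, S. and Shimkin, N. (2008). Regret minimization in repeated matrix games with variable stage duration. *Games and Economic Behavior*, 63(1):227–258.

Suttle, W., Zhang, K., Yang, Z., Liu, J., and Kraemer, D. (2021). Reinforcement learning for cost-aware Markov decision processes. In *International Conference on Machine Learning*.

Woodruff, D. P. and Yasuda, T. (2023). Online Lewis weight sampling. In *ACM-SIAM Symposium on Discrete Algorithms*.

Xia, L. (2026). Omega ratio optimization in Markov decision processes. *arXiv preprint arXiv:2612.16322*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.
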